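\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\top}}

\title{A Shell Proof of the Chord Sampler for\\ Poisson and Newton Kernel Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson kernel-based (PKB) distribution is a model for directional data that
is indexed by a point of the open unit ball. Sablica and Hornik showed that it
can be simulated by drawing a uniform chord through this point and choosing an
endpoint with probability proportional to the length of the opposite segment.
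Existing proofs in general dimension use either the Jacobian of the projection
from the point onto the sphere or the theory of harmonic polynomials. We give a
proof that uses neither. When the sphere is thickened to a shell, the kernel
becomes the measure $dt/|t|$ on each line through the point. By the intersecting
chords theorem, all these lines carry exactly the same mass, and as the shell
shrinks the mass of a line divides between its two ends in the required ratio.
The proof needs only polar coordinates and the sum and product of the roots of a
quadratic. It also yields the normalizing constant and the sampler for the
Newton kernel-based distribution.
\end{abstract}

\section{Introduction}

Statistical models on the unit sphere $\Sd\subset\R^d$ are most useful when they
are easy both to evaluate and to simulate. The Poisson kernel-based (PKB)
distribution, proposed for clustering by \citet{GolzyMarkatou2020}, has an
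elementary density, but its first generators were based on rejection
\citep{GolzyMarkatou2020,SablicaHornikLeydold2023}. \citet{SablicaHornik2026}
replaced them by a chord sampler. Their main theorem says that a suitably biased
choice between the endpoints of a uniform chord through the parameter point $a$
has exactly the PKB distribution.

By Poisson's formula, this statement is equivalent to the theorem of
\citet{Malmheden1934}, rediscovered by \citet{Duffin1957}, that averaging linear
interpolants over chords solves the Dirichlet problem in a ball. The proofs
known to us in general dimension are of two kinds. Those of the first kind
convert solid angle at $a$ into area on the sphere and then rewrite the
conversion factor in terms of chord lengths. Malmheden's argument, as presented
by \citet[Section~2]{AKS2010}, takes this factor from infinitesimal geometry.
\citet[Lemma~2.8]{Artamoshin2009} derives it by differentiating the law of
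sines, \citet[Lemma~2.13.3]{DipierroValdinoci2021} compute it as a determinant,
and \citet[Lemma~1]{SablicaHornik2026} transform the marginal density of one
coordinate. The second kind of proof, due to \citet{AKS2010}, avoids the factor
but uses the density and orthogonality of spherical harmonics.

This note gives a simpler argument, which never compares solid angle with area.
We spread the kernel over a thin spherical shell, where it is an ordinary
Lebesgue density. In polar coordinates about $a$ the dimension cancels, and the
mass on a line through $a$ is a sum of two logarithms. This sum is the same for
every line, which accounts for the uniform direction. The ratio of the two terms
accounts for the biased choice of endpoint.

Several ingredients are classical. That a line cuts two equal pieces from a
shell is the idea behind Newton's proof that a shell exerts no force in its
cavity (\citealp[Book~I, Proposition~91, Corollary~3]{Newton1687}; see
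\citealp[Section~4.2]{IzmestievTabachnikov2016}). Finding the probabilities for
a choice among several roots by shrinking small intervals around them is the
method of \citet{MichaelSchucanyHaas1976}. That the line joining $a$ to a PKB
point is uniform is Corollary~5.1 of \citet{AKS2010}. They deduce it from
Malmheden's theorem, and in the plane they also reverse the deduction, starting
from conformal invariance. Our contribution is the observation that this
uniformity already holds exactly on a shell of any thickness, where it is the
logarithm of the intersecting chords theorem, and that the theorem follows at
once.

\section{The Poisson kernel-based distribution and its chords}

Write $\upsilon_d$ for the uniform distribution on $\Sd$, and let $a=\rho\mu$
with $\mu\in\Sd$ and $0\le\rho<1$. The PKB density with respect to $\upsilon_d$
is
\begin{equation}\label{eq:pkb}
  f(x)=\frac{1-\rho^2}{\norm{x-a}^{d}},\qquad x\in\Sd .
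\end{equation}
We do not assume that $f$ integrates to one, since the proof will show it.

For $v\in\Sd$ and $R\ge1$, the point $a+tv$ has norm $R$ exactly when
\begin{equation}\label{eq:quad}
  t^2+2(a\tr v)\,t-(R^2-\rho^2)=0 .
\end{equation}
There is one root of each sign. For $R=1$ we call them $r_+=r_+(v)$ and
$-r_-=-r_-(v)$. The chord through $a$ with direction $v$ then has the endpoints
$x_\pm(v)=a\pm r_\pm v$.

The only integration formula that we need is the one for Lebesgue measure in
polar coordinates \citep[Theorem~2.49]{Folland1999}. If $g$ is an integrable
Borel function on $\R^d$ and $b\in\R^d$, then
\begin{equation}\label{eq:polar}
  \frac{2}{\omega_d}\int_{\R^d}g(y)\,dy
  =2\int_{\Sd}\int_0^\infty g(b+tv)\,t^{d-1}\,dt\,d\upsilon_d(v)
  =\int_{\Sd}\int_{\R}g(b+tv)\,|t|^{d-1}\,dt\,d\upsilon_d(v),
\end{equation}
where $\omega_d$ is the area of $\Sd$. The second equality is the symmetry
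$v\mapsto-v$.

\section{A shell proof}\label{sec:proof}

For $R>1$ consider the shell $A=\{y\in\R^d:1\le\norm{y}\le R\}$, and let
$I(v)=\{t\in\R:a+tv\in A\}$ describe its intersection with the line through $a$
in direction $v$. We first weigh a single line.

\begin{lemma}\label{lem:line}
For every $v\in\Sd$, the measure $dt/|t|$ gives $I(v)$ the same mass
\[
  L=\log\frac{R^2-\rho^2}{1-\rho^2}.
\]
As $R\downarrow1$, the probability measure $dt/(L|t|)$ on $I(v)$ converges
weakly to the distribution on the two points $r_+$ and $-r_-$ with odds
$r_-:r_+$.
\end{lemma}

\begin{proof}
The sum of the roots of \eqref{eq:quad} does not depend on $R$, so both roots
move outwards by the same amount $\varepsilon=\varepsilon(R,v)>0$. Thus
\[
  I(v)=[r_+,\,r_++\varepsilon]\cup[-r_--\varepsilon,\,-r_-],
\]
and the two intervals have masses $w_\pm=\log(1+\varepsilon/r_\pm)$. The product
of the roots is $-(R^2-\rho^2)$, so
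\[
  w_++w_-=\log\frac{(r_++\varepsilon)(r_-+\varepsilon)}{r_+r_-}=L .
\]
As $R\downarrow1$ we have $\varepsilon\to0$. The intervals shrink to $r_+$ and
$-r_-$, and $w_+/w_-\to r_-/r_+$.
\end{proof}

Averaging over the lines gives Theorem~1 of \citet{SablicaHornik2026}.

\begin{theorem}\label{thm:pkb}
Draw $V$ from $\upsilon_d$. Conditionally on $V$, let $X$ equal $x_+(V)$ or
$x_-(V)$ with respective probabilities $r_-/(r_++r_-)$ and $r_+/(r_++r_-)$. The
density of $X$ with respect to $\upsilon_d$ is \eqref{eq:pkb}.
\end{theorem}

\begin{proof}
Let $h$ be continuous on $\Sd$, and put $h(y)=h(y/\norm{y})$ for $y\ne0$.
Integrate $h(y)\norm{y-a}^{-d}$ over $A$ by \eqref{eq:polar}, once about $0$ and
once about $a$, and divide by $L$. This gives
\begin{equation}\label{eq:main}
  \int_{\Sd}h(x)\biggl\{\frac2L\int_1^R\frac{t^{d-1}\,dt}{\norm{tx-a}^{d}}\biggr\}
  \,d\upsilon_d(x)
  =\E\int_{I(V)}h(a+tV)\,\frac{dt}{L|t|}.
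\end{equation}
Let $R\downarrow1$. Since $2(R-1)/L\to1-\rho^2$, the term in braces tends to
$f(x)$ uniformly on $\Sd$. By Lemma~\ref{lem:line}, the integral over $I(V)$ is
at most $\max|h|$ in absolute value and tends to $\E\{h(X)\mid V\}$. Bounded
convergence gives $\int hf\,d\upsilon_d=\E h(X)$, and $h$ was arbitrary.
\end{proof}

Equation \eqref{eq:main} has a simple reading. To draw a point of the shell with
density proportional to $\norm{y-a}^{-d}$, draw a uniform line through $a$ and
then a position $t\in I(V)$ with density proportional to $1/|t|$. This procedure
is exact for every $R>1$, and the chord sampler is its limit.

\section{The Newton kernel and the other exponents}\label{sec:newton}

Nothing in this section is needed for Theorem~\ref{thm:pkb}.
\citet{SablicaHornik2026} also study the power-Saw densities, which are
proportional to $\norm{x-a}^{-\xi}$, and call the member $\xi=d-2$ the Newton
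kernel-based distribution. Their Corollary~1 determines which exponents can be
sampled when the endpoint is weighted by a power of its distance from $a$. The
shell argument recovers this result, and the form of the weights need not be
prescribed.

\begin{corollary}\label{cor:newton}
If the two probabilities in Theorem~\ref{thm:pkb} are interchanged, then $X$ has
density $\norm{x-a}^{-(d-2)}$ with respect to $\upsilon_d$. If $d\ge2$ and
$0<\rho<1$, then $\xi=d$ and $\xi=d-2$ are the only real exponents for which
some random choice between $x_+(V)$ and $x_-(V)$ has density proportional to
$\norm{x-a}^{-\xi}$.
\end{corollary}

\begin{proof}
Let $h$ be as before and put $\alpha=d-1-\xi$. Integrating
$h(y)\norm{y-a}^{-\xi}$ over $A$ about both centers gives
\begin{equation}\label{eq:general}
  2\int_{\Sd}h(x)\int_1^R\frac{t^{d-1}\,dt}{\norm{tx-a}^{\xi}}\,d\upsilon_d(x)
  =\E\int_{I(V)}h(a+tV)\,|t|^{\alpha}\,dt .
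\end{equation}
For $\xi=d-2$ the measure on the line is $|t|\,dt$. The two intervals now have
masses $\varepsilon r_\pm+\varepsilon^2/2$. Their ratio tends to $r_+/r_-$, and
their sum is
\begin{equation}\label{eq:eps}
  \varepsilon(r_++r_-+\varepsilon)
  =(r_++\varepsilon)(r_-+\varepsilon)-r_+r_-=R^2-1
\end{equation}
on every line. Dividing \eqref{eq:general} by $R^2-1$ and letting
$R\downarrow1$ as in Theorem~\ref{thm:pkb} proves the first assertion.

For general $\xi$, divide \eqref{eq:general} by $R^2-1$ again. By
\eqref{eq:eps}, $\varepsilon/(R^2-1)$ increases to $1/(r_++r_-)$ as
$R\downarrow1$. Since $r_\pm\ge1-\rho$ and $1-\rho\le|t|\le R+\rho$ on $I(v)$,
bounded convergence yields
\begin{equation}\label{eq:limit}
  \int_{\Sd}\frac{h(x)}{\norm{x-a}^{\xi}}\,d\upsilon_d(x)
  =\E\,\frac{r_+^\alpha\,h(x_+(V))+r_-^\alpha\,h(x_-(V))}{r_++r_-}.
\end{equation}
Let $H(v)=(r_+^\alpha+r_-^\alpha)/(r_++r_-)$ be the chord weight of
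\citet{SablicaHornik2026}, an even continuous function of $v$. Taking $h=1$ in
\eqref{eq:limit} shows that the normalizing constant of $\norm{x-a}^{-\xi}$ is
$\E H(V)$. Suppose that some $X\in\{x_+(V),x_-(V)\}$ has the normalized density,
and take $h(x)=H((x-a)/\norm{x-a})$. Then $h(x_\pm(V))=H(V)$, so
\eqref{eq:limit} gives
\[
  \E H(V)=\E h(X)=\E\{H(V)^2\}/\E H(V).
\]
Hence $H(V)$ has variance zero, and $H$ is constant by continuity.

Finally, put $m=1-\rho^2=r_+r_-$ and write $r_\pm=m^{1/2}e^{\mp\tau}$. Then
$\sinh\tau=m^{-1/2}a\tr v$ and
$H=m^{(\alpha-1)/2}\cosh(\alpha\tau)/\cosh\tau$. For $d\ge2$ and $\rho>0$, both
$\tau=0$ and some $\tau\ne0$ occur. Constancy of $H$ forces
$\cosh(\alpha\tau)=\cosh\tau$ for the latter, so $\alpha=\pm1$.
\end{proof}

\section{Discussion}

The exactness of the chord sampler comes down to the two coefficients of the
quadratic \eqref{eq:quad}. The product of its roots does not depend on the
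direction, and therefore all lines have equal mass. The sum of its roots does
not depend on the radius, and therefore the two ends of a line are weighted, in
the limit, by the reciprocals of their distances from $a$. The dimension enters
only through the cancellation $|t|^{d-1}|t|^{-d}=|t|^{-1}$.

Compared with the proof of \citet{SablicaHornik2026}, the argument dispenses
with the reduction to one coordinate, the marginal density of that coordinate,
the nonlinear substitution, and the chord identity that cancels the resulting
factor $1-a\tr x$. That factor, which also underlies Malmheden's proof, never
arises, because we never need the distribution of the point where a uniform ray
meets the sphere. No property of harmonic functions is used either. In their
place stand the addition rule for logarithms and one passage to the limit.

\end{document}
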